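# A CONVERSE OF FENCHEL'S DUALITY THEOREM FOR $\mathscr F$-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathscr F$ be a family of real functions on a set, whose members can be raised and lowered without bound by a scalar parameter. Assume that no two members of $\mathscr F$, or of its conjugate family, touch without crossing. We ask when Fenchel's duality theorem, with both extrema attained, holds for polyhedral $\mathscr F$-convex functions.

If $\mathscr F$ interpolates arbitrary values at any two points, the theorem holds exactly when $\mathscr F$ is, after a change of variables, either a Beckenbach family on an interval, or a family of affine functions on a convex set that contains the convex combinations of crossing members. No topology, dimension or linear structure is assumed.

Without interpolation, we treat continuous, homeomorphically parametrized $(n+1)$-parameter families on domains in $R^n$. The theorem always holds for $n=1$. For $n\ge2$ it holds exactly when the graphs of the family and of its conjugate develop onto convex pieces of great spheres. No differentiability is assumed.

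## Introduction

Ben-Tal and Ben-Israel (1976) call a function $\mathscr F$-convex when every point of its graph admits a supporting function from a prescribed family $\mathscr F$. Their two models were the affine functions and the two-parameter families of Beckenbach (1937). Their declared aim was a duality theory of Fenchel's type for nonconvex programs. This paper asks which families have such a theory.

Sections 2 and 3 formulate Fenchel's theorem for a nonlinear family and state the standing hypotheses: monotone dependence on one parameter, and uniqueness of supports for $\mathscr F$ and its conjugate.

Sections 4 and 5 show that, under these hypotheses, Fenchel's theorem is equivalent to an incidence property. Roughly, the members through two points must share a whole arc, and dually for two crossing members.

The main result is Theorem 6.3. If, in addition, $\mathscr F$ interpolates arbitrary values at any two points, then the two models above are the only families with Fenchel duality. The domain is an arbitrary set. Its convex structure, of any finite or infinite dimension, is produced by the duality theorem itself.

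Section 7 replaces interpolation by continuity assumptions on an $(n+1)$-parameter family in $R^n$. Further examples then appear, and Theorem 7.6 characterizes them.

## 2. The Fenchel property: definitions and examples

**2.1 Definitions.** Let $X$ and $X^*$ be nonempty sets, and let $\mathscr F$ consist of the functions
$$F(x^*,\xi^*;\cdot):X\to R,\qquad x^*\in X^*,\ \xi^*\in R .$$
We always assume that $\xi^*\mapsto F(x^*,\xi^*;x)$ is a decreasing bijection of $R$. Its inverse is written $\xi\mapsto F^I(x,\xi;x^*)$. The functions $F^I(x,\xi;\cdot)$ on $X^*$ form the *conjugate family* $\mathscr F^*$.

A *member* is a pair $(x^*,\xi^*)$, identified with its function and with its graph. A *point* is a pair $a=(x,\xi)\in X\times R$, and $x$ is its *abscissa*. We write $F>a$, $a\in F$ or $F<a$ according as $F(x)$ is greater than, equal to or less than $\xi$. An inequality involving a set or list applies to each of its elements.

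Put $a^t=(x,\xi+t)$. For $F=(x^*,\xi^*)$ put $F^t=(x^*,\xi^*-t)$. Both rise continuously as $t$ increases. The *level* $\lambda_F(a)$ is the number $t$ for which $a\in F^t$.

Two symmetries will be used.

- *Reflection* replaces $F(x^*,\xi^*;x)$ by $-F(x^*,-\xi^*;x)$ and reverses all inequalities.
- *Conjugation* exchanges points and members: $F>a$ holds exactly when the member $a$ of $\mathscr F^*$ lies above the point $F$.

**2.2 Definitions.** A maximum of finitely many members is called *polyhedral*. Such a function is $\mathscr F$-convex. For a finite nonempty set $P$ of points let
$$g_P=\inf\{F:F\ge P\},\qquad L^-(P)=\{w:\ F\ge w\text{ whenever }F\ge P\}.$$
Thus $L^-(P)$ is the hypograph of $g_P$, which may take the value $-\infty$. The reflected notion is $L^+(P)$. Lowering a member slightly shows that $F>P$ implies $F>L^-(P)$.

The family has the *Fenchel property* if the following statement and its reflection hold.

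> For every polyhedral $f$ and every $P$ there is a largest $t$ with $g_{P^t}\le f$. For this $t$, equality holds at some $x\in X$, and some member $F$ satisfies $g_{P^t}\le F\le f$.

It has the Fenchel property *for pairs* if this is required only for at most two members and at most two points.

**2.3 Example.** Let $F=\phi(x^*,\cdot)-\xi^*$ and $g=g_P$. Put $f^*(x^*)=\sup(\phi(x^*,\cdot)-f)$ and $g_*(x^*)=\inf(\phi(x^*,\cdot)-g)$. The statement in 2.2 becomes
$$\min_X\,(f-g)=\max_{X^*}\,(g_*-f^*).$$
For $\phi=\langle x^*,x\rangle$ this is a polyhedral case of Fenchel's theorem (Rockafellar (1970), Theorem 31.1).

**2.4 Example.** A *Beckenbach family* consists of continuous functions on an open interval, exactly one of which passes through any two points with distinct abscissae. Separation theorems for these families were proved by Nikodem and Páles (2007).

**2.5 Notes.** Duality theorems in abstract convexity usually impose conditions on the functions being optimized; see Bednarczuk and Syga (2021). Here the condition falls on the family.

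Smooth families of the above kind are the generating functions of Trudinger (2014). The inequality $F\le\max(F_0,F_1)$ along a path of members from $F_0$ to $F_1$ is the maximum principle of Loeper (2009). It expresses the sign of the Ma–Trudinger–Wang tensor, and was extended to $C^2$ families by Loeper and Trudinger (2021). The pencils of Section 4 satisfy both this inequality and its reflection. For smooth families of hypersurfaces, the curvature criterion for local equivalence to hyperplanes goes back to Hachtroudi (1937).

The linearization theorems of Doignon (1976) and Cantwell and Kay (1978) need no smoothness, but start from a given system of lines. Here lines have to be constructed, and in Section 7 they join only some pairs of points. I know of no published converse of Fenchel's theorem in the present generality.

The connectedness arguments of Section 5 follow elementary proofs of the minimax theorem, such as Komiya (1988). The reduction to a group in Section 6 is that of Aczél, Belousov and Hosszú (1960).

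## 3. Requirements on $\mathscr F$

**3.1 The class $\boldsymbol U$.** We write $\mathscr F\in\boldsymbol U$ if the following mutually conjugate conditions hold.

(U) Let distinct members $F,G$ pass through $a$, and let finitely many members miss $a$. Then there is a point $w$ with $F<w<G$ that lies on the same side of each of the latter members as $a$.

(U\*) Let distinct points $a,b$ lie on $F$, and let finitely many points lie off $F$. Then there is a member $G$ with $a<G<b$ that has each of the latter points on the same side as $F$ has.

We say that $G$ in (U\*) is obtained by *tilting* $F$. **From Lemma 3.3 on, $\mathscr F\in\boldsymbol U$ is assumed.**

**3.2 Example.** Suppose the members are differentiable on an open subset of $R^n$, and each is determined by its value and gradient at any one point. This is the uniqueness required in class $\boldsymbol A$ of Ben-Tal and Ben-Israel. Then (U) holds, because $F-G$ has nonzero gradient where it vanishes. The same assumption on $\mathscr F^*$ gives (U\*). The continuous affine functions on an open convex subset of a normed space are also in $\boldsymbol U$.

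Some such hypothesis is needed for a converse, since the family of all real functions on any set has the Fenchel property.

**3.3 Lemma.** (a) *If $M\le\max(F,G)$ and $M(x)=F(x)>G(x)$ for some $x$, then $M=F$.*

(b) *If $F>a$, $F\ge b$, $w\in L^-(a,b)$ and $w\ge F$, then $w=b$.*

PROOF. (a) Otherwise (U) gives a point below $M$ and above both $F$ and $G$.

(b) We have $w\in F$. Also $b\in F$, since $F>a,b$ would give $F>w$. If $w\ne b$, tilt $F$ to a member above $a,b$ and below $w$. This contradicts $w\in L^-(a,b)$. □

**3.4 The classes $\boldsymbol B$ and $\boldsymbol T$.** We write $\mathscr F\in\boldsymbol B$ if $X$ has at least two elements and any two points with distinct abscissae lie on at least one member. This is the existence half of Beckenbach's axiom.

We write $\mathscr F\in\boldsymbol T$ if the following hold:

- $X$ and $X^*$ are connected open subsets of $R^n$;
- $F(x^*,\xi^*;x)$ is jointly continuous;
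- the parametrizations of $\mathscr F$ and $\mathscr F^*$ are homeomorphisms for the topology of pointwise convergence.

The last condition says that the levels generate the topology of $X\times R$, and dually.

## 4. Necessary conditions for the Fenchel property

**4.1 Definitions.** The *segment* of two points and the *pencil* of two members are
$$[a,b]=L^-(a,b)\cap L^+(a,b),\qquad [F,G]=\{M:\min(F,G)\le M\le\max(F,G)\}.$$
Thus $w\in[a,b]$ means that $\lambda(w)$ lies between $\lambda(a)$ and $\lambda(b)$ for every level $\lambda$. A member through $a$ and $b$ contains $[a,b]$. We put $(a,b)=[a,b]\setminus\{a,b\}$.

Two members *cross* if each exceeds the other somewhere. Two points are *incomparable* if members separate them strictly in both orders. Distinct members that meet must cross, by (U). Distinct points of a member are incomparable, by (U\*).

The quadruple $a,b,F_0,F_1$ is *crosswise* if
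$$F_1<a<F_0,\qquad F_0<b<F_1 .$$
Consider the following property, which is invariant under both symmetries.

(S) For every crosswise quadruple, $F_0$ contains a point of $[a,b]$, and $a$ lies on a member of $[F_0,F_1]$.

In Lemmas 4.2–4.5 we assume the Fenchel property for pairs. We write $f=\max(F_0,F_1)$, $X_0=\{F_0>F_1\}$ and $X_1=\{F_1>F_0\}$.

**4.2 Lemma.** *Fix the abscissae of $a$ and $b$. Let $K\subset R^2$ be the set of their heights for which $g_{\{a,b\}}\le f$. Then $K$ is closed, and at each point of $K$ there is a member $F$ with $a,b\le F\le f$. At a boundary point of $K$ there is also $w\in L^-(a,b)$ with $w\ge F_0,F_1$. This $w$ lies on $F$ and on the graph of $f$.*

PROOF. The set $K$ is stable under decreasing either height. If $t$ is the number in 2.2, the pair is therefore interior to $K$ when $t>0$ and exterior when $t<0$. So $t=0$ at boundary points, and the assertions follow from 2.2. □

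**4.3 Lemma.** *If $F\le\max(F_0,F_1)$ and $G\ge\min(F_0,F_1)$, then $\{F>G\}$ does not meet both $X_0$ and $X_1$.*

PROOF. Suppose $F>G$ at $x\in X_0$ and at $y\in X_1$. Lowering $F$ and raising $G$ slightly, we may assume that the two given inequalities are strict everywhere.

Apply the reflection of Lemma 4.2 to the members $F,F_0$ and the points $a=(x,\xi)$, $b=(y,G(y))$. For $\xi=F_0(x)$ the pair belongs to the reflected set $K$, since $F_0\le a,b$. For $\xi=G(x)$ it does not, since $G(x)<F(x)<F_0(x)$. At a boundary value $\xi\ge G(x)$ we obtain a member $M$ and a point $w\in L^+(a,b)$ with
$$\min(F,F_0)\le M\le a,b,\qquad w\le F,F_0 .$$
Let $z$ be the abscissa of $w$. Since $G\le a,b$, we have $G\le w$, and so
$$\min(F_0,F_1)(z)<G(z)\le F_0(z).$$
Hence $z\in X_0$ and $F(z)<F_0(z)$. As $M\le w$, it follows that $M(z)=F(z)$. The reflection of Lemma 3.3(a) gives $M=F$. But $M(y)\le G(y)<F(y)$. □

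**4.4 Lemma.** *For a crosswise quadruple there are no $c\in L^+(a,b)$ and $w\in L^-(a,b)$ with $c<F_i<w$ for $i=0,1$.*

PROOF. Suppose there are, and let $z$ be the abscissa of $c$. Shifting $F_1$ slightly, and exchanging $a,F_0$ with $b,F_1$ if necessary, we may assume $F_0(z)<F_1(z)$.

Apply Lemma 4.2 to the points $c^s$ and $a$. They lie below $F_0$ for small $s>0$, while $c^s$ lies above $f$ for large $s$. For some $s>0$ we therefore obtain $N$ and $m$ with
$$c^s,a\le N\le f,\qquad m\in L^-(c^s,a),\qquad m\ge F_0,F_1 .$$
From $N<w$ and $N\ge a$ we get $N<b$. Since $N>c$, this forces $N>a$. Lemma 3.3(b) now gives $m=c^s$. Hence $N(z)=F_1(z)>F_0(z)$, and Lemma 3.3(a) gives $N=F_1$. But $F_1<a$. □

**4.5 Lemma.** *A crosswise quadruple satisfies at least one of the following conditions.*

(α) *No point of $L^-(a,b)$ lies strictly above both $F_0$ and $F_1$.*

(β) *No point of $L^+(a,b)$ lies strictly below both $F_0$ and $F_1$.*

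*If it satisfies both, then a member of $[F_0,F_1]$ passes through $a$ and $b$, and a point of $[a,b]$ lies on $F_0$ and $F_1$.*

PROOF. The first assertion is Lemma 4.4. Assume both conditions. Lemma 4.2 and its reflection give members with
$$a,b\le F\le\max(F_0,F_1),\qquad \min(F_0,F_1)\le G\le a,b .$$
The pair $a,b$ is a boundary point of $K$ and of its reflected counterpart. Otherwise we could arrange $F>G$ at both abscissae, contrary to Lemma 4.3.

By the same lemma we may assume $F\le G$ on $X_1$. Then $F\le\max(G,F_0)$ everywhere, and $F=G>F_0$ at the abscissa of $b$. Hence $F=G$, and this is the required member.

The boundary case of Lemma 4.2 gives $w\in L^-(a,b)$ on $F$ and on the graph of $f$. Since $F\ne F_0,F_1$, Lemma 3.3(a) shows that $w\in F_0\cap F_1$. Likewise there is $c\in L^+(a,b)\cap F_0\cap F_1$. If $c\ne w$, tilt both $F_i$ so that $c<F_i<w$, keeping the quadruple crosswise. This contradicts Lemma 4.4. Thus $w=c\in[a,b]$. □

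**4.6 Theorem.** *If $\mathscr F\in\boldsymbol U$ has the Fenchel property for pairs, then* (S) *holds.*

PROOF. Start from a crosswise quadruple. First move $b$ along the closed vertical interval from $F_0$ to $F_1$. By Lemmas 4.2 and 4.5, conditions (α) and (β) define closed sets which cover this interval.

At the end $b\in F_1$ condition (α) fails. Indeed, a member with $a,b\le F\le f$ would equal $F_1$ by Lemma 3.3(a), whereas $F_1<a$. Similarly (β) fails at the other end. Both conditions therefore hold at an interior position, and Lemma 4.5 gives a member of $[F_0,F_1]$ through $a$.

Next keep $b$ fixed and replace $F_1$ by $F_1^r$, for $\lambda_{F_1}(b)\le r\le\lambda_{F_1}(a)$. The two conditions are closed in $r$, and again cover the interval. As before, (α) fails when $b\in F_1^r$, and (β) fails when $a\in F_1^r$. Both hold for some interior $r$, and Lemma 4.5 gives a point of $[a,b]$ on $F_0$. □

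**4.7 Example.** The separable family
$$F=-\cosh(x_1-x_1^*)-\cosh(x_2-x_2^*)-\xi^*$$
on $R^2$ is in $\boldsymbol U$, by 3.2. Its members vanishing at $\pm(1,1)$ are
$$(2\cosh1-\cosh x_1-\cosh x_2)\cosh s+(\sinh x_1-\sinh x_2)\sinh s,\qquad s\in R .$$
They have no third point in common. So (S) fails, and with it the Fenchel property.

## 5. Sufficiency, and the geometry of segments

**5.1 Lemma.** *Assume* (S), *and let $a,b$ be incomparable. Then $[a,b]$ can be parametrized bijectively by $[0,1]$, from $a$ to $b$, so that every level is continuous and either constant or strictly monotone. The same holds for the pencil of two crossing members and the values $M(x)$.*

PROOF. A level with $\lambda(a)=\lambda(b)$ is constant on $[a,b]$. Call the others *rising* or *falling* according as $\lambda(a)<\lambda(b)$ or $\lambda(a)>\lambda(b)$. Both kinds occur. By (S), each maps $[a,b]$ onto the interval between $\lambda(a)$ and $\lambda(b)$. By Lemma 3.3(b) and its reflection, the end values are taken only at $a$ and $b$.

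Let $\lambda$ be rising and $\mu$ falling. We claim that no $w,w'\in[a,b]$ satisfy
$$\lambda(w)<\lambda(w'),\qquad\mu(w)<\mu(w').\tag{5.1}$$
Otherwise intermediate values of $\lambda$ and $\mu$ give a crosswise quadruple with $w<F_i<w'$. Take $M\in[F_0,F_1]$ through $a$. Then $M<w'$ forces $M<b$, and $M>w$ forces $M>b$. This proves the claim.

Suppose a nonconstant level takes the same value at distinct $w,w'$, necessarily in $(a,b)$. Take a level of the other kind. By tilting if necessary, we may assume that it distinguishes $w$ from $w'$. Tilting the first level in the same direction produces (5.1).

Thus all nonconstant levels are injective, and levels of opposite kinds induce opposite orders. Any two nonconstant levels are therefore related by a monotone bijection of intervals, which is continuous. The statement on pencils follows by conjugation. □

In particular, a member containing two points of a segment contains all of it. Also, for $w,w'\in[a,b]$ the segment $[w,w']$ is the subarc between them.

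Call a set of points *convex* if it contains the segment of any two of its incomparable points. The sets $\{w\le F\}$ and $\{w>F\}$ are convex. So are intersections and increasing unions of convex sets.

**5.2 Proposition.** *Assume* (S). *If a convex set $C$ lies on or below the graph of a polyhedral function $f$, then $C\le F\le f$ for some member $F$.*

PROOF. First let $f=\max(F_0,F_1)$. We may assume that $F_0,F_1$ cross. Let $M_s$, $0\le s\le1$, be their pencil, and put $C_s=\{w\in C:w>M_s\}$. Every point of $C_s$ lies over $X_0$ or $X_1$.

Both cases cannot occur for the same $s$. If $a,b\in C_s$ lie over $X_0,X_1$ respectively, then $F_1<a\le F_0$ and $F_0<b\le F_1$. So $a,b$ are incomparable, and $[a,b]\subset C_s$. This arc is covered by its nonempty closed subsets $\{w\le F_0\}$ and $\{w\le F_1\}$. They have a common point, which satisfies $w\le M_s$, a contradiction.

The sets $S_i=\{s:C_s\text{ has a point over }X_i\}$ are thus disjoint. They are open, with $0\notin S_0$ and $1\notin S_1$. Hence they do not cover $[0,1]$, and some $C_s$ is empty.

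For $f=\max(F_1,\dots,F_k)$, induction gives a member $F'\le\max_{i<k}F_i$ with $F'\ge\{w\in C:w>F_k\}$. Apply the first case to $\max(F',F_k)$. □

**5.3 Theorem.** *For $\mathscr F\in\boldsymbol U$, the Fenchel property, the Fenchel property for pairs, and* (S) *are equivalent. They hold for $\mathscr F$ if and only if they hold for $\mathscr F^*$.*

PROOF. It remains to derive 2.2 from (S). Let $f=\max F_i$, and let $t$ be the supremum of the $s$ with $g_{P^s}\le f$. It is finite. Proposition 5.2, applied to $\bigcup_{s<t}L^-(P^s)$, gives a member with $P^t\le F\le f$. Hence $g_{P^t}\le F\le f$.

Now let
$$\mathscr C=\bigcup_{\varepsilon>0}\{M:M\le\max_iF_i^{-\varepsilon}\}.$$
This set is convex for $\mathscr F^*$. By maximality of $t$, each $M\in\mathscr C$ lies on or below some point of $P^t$. The reflected and conjugated form of Proposition 5.2 gives $w\in L^-(P^t)$ with $\mathscr C\le w$. Thus $w\ge F_i$ for all $i$, and $g_{P^t}=f$ at the abscissa of $w$. □

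For the rest of this section assume (S).

**5.4 Lemma.** *Let $a,b$ be incomparable. Let $\mathscr C$ be the set of members lying strictly on prescribed sides of finitely many points. If each point of $[a,b]$ lies strictly below some member of $\mathscr C$, then one member of $\mathscr C$ lies strictly above both $a$ and $b$.*

PROOF. Let $A$ be the set of $w\in[a,b]$ such that $F>w,a$ for some $F\in\mathscr C$. Define $B$ in the same way with $b$. These sets are open, nonempty and cover the arc. So there are $w$ and $F_0,F_1\in\mathscr C$ with $F_0>w,a$ and $F_1>w,b$.

If neither member is as required, lower both slightly to obtain a crosswise quadruple. The member $M\in[F_0,F_1]$ through $a$ belongs to $\mathscr C$ and satisfies $M>w$, hence $M>b$. Raise it slightly. □

Call three points *independent* if members realize all eight patterns of strict inequalities at them.

**5.5 Lemma.** (a) *At three independent points, members realize every pattern of the relations $<,=,>$.*

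(b) *Three distinct points of a member are independent unless one lies in the segment of the other two.*

PROOF. (a) Use induction on the number of equalities. Let $F,G$ realize the desired pattern except at $a$, where equality is wanted and $F<a<G$. If they cross, use the member of $[F,G]$ through $a$. Otherwise $F<G$ everywhere. Raise $F$ until it passes through $a$, or first meets $G$ at one of the other two abscissae. In the latter case the two members now cross.

(b) If $c\notin[a,b]$, tilting gives, for each $w\in[a,b]$, a member above $w$ and below $c$. Lemma 5.4 gives one above $a,b$ and below $c$. The other nonconstant patterns follow by symmetry, and the constant ones by shifting. □

For distinct points $a,b$ of a member, let the *line* $ab$ be the intersection of all members through them. By Lemmas 5.1 and 5.5, a third point lies on $ab$ exactly when the three lie on a member and one is in the segment of the other two. In that case a member through any two of them contains the third. Hence a line is determined by any two of its points. A level that is nonconstant on a line maps it bijectively onto an interval, preserving betweenness.

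**5.6 Lemma.** *Let $a,b,c$ be noncollinear points of a member, and let $d\in(a,b)$.*

(a) *For every $e\in(b,c)$, the segments $[a,e]$ and $[d,c]$ meet.*

(b) *Every $p\in(d,c)$ lies in $(a,e)$ for some $e\in(b,c)$.*

PROOF. (a) Suppose they are disjoint. As in 5.5(b), for each $w\in[a,e]$ there is a member above $w$ and below $d,c$. Lemma 5.4 gives $F>a,e$ with $F<d,c$. Now $F>a$ and $F<d$ force $F<b$. Then $F<b,c$ forces $F<e$, a contradiction.

(b) Take $N$ through $a$ and $p$ with $N>b$. Then $N>d$, so $N<c$. Thus $N$ meets $(b,c)$ at a point $e$. By (a), the segment $[a,e]\subset N$ meets $[d,c]$, and it can do so only at $p$. □

## 6. Families with two-point interpolation

**6.1 Definition.** The family $\mathscr F$ is *equivalent* to a family $\tilde{\mathscr F}$ of functions on $\tilde X$ if there are a bijection $\psi:X\to\tilde X$ and increasing bijections $\eta_x$ of $R$ such that
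$$\tilde F(\psi(x))=\eta_x(F(x)),\qquad x\in X,$$
defines a bijection $F\mapsto\tilde F$ onto $\tilde{\mathscr F}$. Property (S) is unchanged by equivalence.

**6.2 Lemma.** *Let $\mathscr F\in\boldsymbol U\cap\boldsymbol B$ satisfy* (S).

(a) *If $a,b$ have distinct abscissae $x,y$, the set of abscissae of $(a,b)$ depends only on $x,y$. Denote it by $(x,y)$.*

(b) *For $p\in(x,y)$ there is a function $m$, an increasing bijection of $R$ in each variable, with $F(p)=m(F(x),F(y))$ for all members $F$.*

(c) *If $x,y,z$ are distinct and none lies between the other two, members take arbitrary values at $x,y,z$.*

PROOF. Let $c$ be a point whose abscissa does not occur in a given segment. By $\boldsymbol B$ and Lemma 5.4, members separate $c$ strictly from that segment in both orders. Together with Lemma 5.5(a), this will give (c) once (a) is known.

For (a), let $c\in(a,b)$, and let $b'$ lie vertically above $b$. If the abscissa of $c$ did not occur in $[a,b']$, some member would satisfy $F>a,b'$ and $F<c$. This is impossible, since $F>a,b$. The case of $b'$ below $b$ is the reflection, and $a$ is treated in the same way.

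In (b), any two of $F(x),F(p),F(y)$ determine the third, by (a) and Lemma 5.1. Any two can be prescribed, by $\boldsymbol B$. Monotonicity follows from the definition of a segment. □

Thus the lines of all members project to the same subsets of $X$, which we also call lines.

**6.3 Theorem.** *A family $\mathscr F\in\boldsymbol U\cap\boldsymbol B$ has the Fenchel property if and only if it is equivalent to one of the following.*

(a) *A Beckenbach family on an open interval.*

(b) *A family of affine functions on a convex subset $C$ of a real vector space, containing the convex combinations of any two crossing members.*

*In case* (b), *every affine function on a finite-dimensional convex subset of $C$ is the restriction of a member.*

PROOF. *If.* By Theorem 5.3 it suffices to check (S). In case (b), use ordinary segments and convex combinations. In case (a), two distinct members meet at most once, and cross when they do. So the arc of a member between $a$ and $b$ lies in $[a,b]$. Likewise the member through $a$ and the crossing point of $F_0,F_1$ lies in $[F_0,F_1]$.

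*Only if.* Property (S) holds. Fix a member $G$.

Suppose first that $X$ is a single line. A level that is nonconstant on $G$ identifies $X$ with an interval, which is open by (U). Put $\eta_x(\xi)=\lambda_G(x,\xi)$. By Lemmas 5.1 and 6.2, the transformed members are monotone and take all intermediate values, so they are continuous. Exactly one passes through any two points with distinct abscissae. This is case (a).

Now suppose that $X$ is not a line. Subtract $G$ from all members, so that $G=0$. By a *scale* we mean an increasing bijection of $R$ fixing $0$.

*Step 1: addition.* Let $x,y,z$ be noncollinear, $p\in(x,y)$ and $q\in(y,z)$. The values $u,v,w$ of a member at $x,y,z$ are arbitrary. By Lemma 5.6(a), the segments from $p$ to $z$ and from $x$ to $q$ have a common abscissa $r$. It is not an endpoint of either, as one sees by noting on which of $u,v,w$ the value at $r$ depends. By Lemma 6.2(b), this value is
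$$W(u,v,w)=A(m_p(u,v),w)=B(u,m_q(v,w)).\tag{6.1}$$
The four operations are increasing bijections in each variable and vanish at $(0,0)$.

Change the scales at $x,y,z,p,q$ so that
$$W(s,0,0)=W(0,s,0)=W(0,0,s)=A(s,0)=B(0,s)=s .$$
Then $m_p(u,v)=W(u,v,0)$ and $m_q(v,w)=W(0,v,w)$. Substitution in (6.1) gives
$$A(s,w)=W(s,0,w)=W(0,s,w),\qquad B(u,s)=W(u,s,0)=W(u,0,s).$$
So the four operations coincide, and (6.1) says that this operation is associative. It makes $R$, with its usual order, an ordered group. The order is complete and dense, so Hölder's theorem (1901) gives an increasing isomorphism onto $(R,+)$. Hence there are scales such that, for all $F$,
$$\sigma_p(F(p))=\sigma_x(F(x))+\sigma_y(F(y)),\qquad \sigma_q(F(q))=\sigma_y(F(y))+\sigma_z(F(z)).\tag{6.2}$$

*Step 2: the scale at an endpoint.* The first identity in (6.2) determines its three scales up to a common positive factor. Indeed, a second solution differs from it by scales satisfying $\kappa(s+t)=\kappa_1(s)+\kappa_2(t)$. These coincide, and are additive and increasing, hence linear.

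Each choice of $x$ and $p\in(x,y)$ thus determines a scale at $y$, up to a factor. By (6.2), two choices give the same result if they lie on different lines through $y$. Two choices on the same line can be compared through a third off that line. We obtain at every $y$ a scale $\eta_y$, which we normalize by $\eta_y(G^1(y))=1$. Put $\tilde F(y)=\eta_y(F(y))$.

*Step 3: the scale at an interior point.* We show that $\sigma_p$ in (6.2) is a multiple of $\eta_p$. Write
$$u=\sigma_x(F(x)),\qquad s=\sigma_p(F(p)),\qquad \tilde F(p)=\kappa(s).$$
The variables $u,s$ are arbitrary. Take $p'\in(x,p)\subset(x,y)$. By Steps 1 and 2, $F(p')$ is an increasing bijective function of $\alpha u+\beta(s-u)$, and also of $\gamma u+\delta\kappa(s)$, for certain positive constants. So for some scale $h$,
$$\gamma u+\delta\kappa(s)=h\big((\alpha-\beta)u+\beta s\big).$$
Setting $s=0$ shows that $h$ is linear. Setting $u=0$ then shows that $\kappa$ is linear.

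Consequently $\tilde F(p)$ is a fixed positive linear combination of $\tilde F(x)$ and $\tilde F(y)$. Taking $F=G^1$ shows that the coefficients sum to $1$. Thus
$$\tilde F(p)=(1-\theta)\tilde F(x)+\theta\tilde F(y)\quad\text{for all }F,\tag{6.3}$$
where $\theta=\theta(p)\in(0,1)$.

*Step 4: the convex set.* Define $\psi(x)=(\tilde F(x))_{F}\in R^{\mathscr F}$. This map is injective by $\boldsymbol B$, and it turns the members into coordinate functions.

Every $\theta\in(0,1)$ occurs in (6.3). To see this, choose $F$ with $\tilde F(x)=-\theta$ and $\tilde F(y)=1-\theta$. By (S), it meets $G$ over some $p\in(x,y)$, and then $\theta(p)=\theta$. Hence $C=\psi(X)$ is convex.

Let $F_0,F_1$ cross, and let $M\in[F_0,F_1]$. On a segment from $X_0$ to $X_1$, the affine functions $\tilde M-\tilde F_0$ and $\tilde F_1-\tilde F_0$ have a common zero. Their ratio is therefore constant on $X_0\cup X_1$, and $\tilde M$ is a convex combination of $\tilde F_0,\tilde F_1$. All such combinations occur, by (S). This is case (b).

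For the last assertion let $x_0,\dots,x_k\in C$ be affinely independent. The members with a prescribed value at $x_0$ form a convex set, and so do their value vectors at $x_1,\dots,x_k$. If these vectors do not fill $R^k$, they lie in a half-space. Then $\tilde F(p)-\tilde F(q)$ is bounded above on these members, for some distinct $p,q$ in the simplex. This contradicts Lemma 6.2(c) if $x_0,p,q$ are noncollinear, and contradicts $\boldsymbol B$ if they are collinear. □

**6.4 Example.** The fractional family
$$F=\frac{\langle x^*,x\rangle}{\langle a,x\rangle+\beta}-\xi^*$$
of Ben-Tal and Ben-Israel (1976), Example 3.5, falls under (b), with $\psi(x)=x/(\langle a,x\rangle+\beta)$.

Case (a) cannot occur for continuous members on a domain in $R^n$, $n\ge2$, because two crossing members then meet more than once. For such families in $\boldsymbol U\cap\boldsymbol B$, Fenchel duality always comes from ordinary convexity in other variables.

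## 7. Continuous families without interpolation

**7.1 Definition.** A family $\mathscr F\in\boldsymbol T$ is *projective* if some local homeomorphism $\Phi:X\times R\to S^{n+1}$ maps every member homeomorphically onto a convex subset of a great $n$-sphere. Here a convex set contains no antipodal pair, and contains the shorter arc between any two of its points.

We use two published results.

*Linearization theorem* (Doignon (1976), Cantwell and Kay (1978); for the plane see also Busemann (1955)). Let a set carry at least two lines, each ordered like $R$, with exactly one line through any two distinct points. Assume Peano's axiom 5.6(b) and Desargues' property:

> Given ten distinct points $p_{ij}$, $1\le i<j\le5$, if nine of the triples $\{p_{ij},p_{ik},p_{jk}\}$ lie on nine distinct lines, then the tenth triple is collinear.

Then there is a bijection, preserving betweenness, onto a convex subset of a real vector space that meets each straight line in an open set.

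*Shiffman's theorem* (Shiffman (1995), Theorem 3). Let $D\subset RP^k$, $k\ge2$, be open and connected, and let an open set of lines cover $D$. If a continuous injective map $D\to RP^k$ takes the trace of each of these lines into a line, then it is the restriction of a projective transformation.

In Lemmas 7.2–7.5 let $\mathscr F\in\boldsymbol U\cap\boldsymbol T$ satisfy (S), with $n\ge2$. Segments are then topological arcs, by Lemma 5.1. Independence of three points is an open condition.

**7.2 Lemma.** *Let $a,b$ be distinct points of a member $G$, and let $a_k\to a$, $b_k\to b$.*

(a) *For large $k$, the points $a_k,b_k$ lie on a member arbitrarily near $G$, and $[a_k,b_k]$ lies in any given neighbourhood of $[a,b]$.*

(b) *Every segment can be prolonged beyond its ends.*

(c) *If the line $ab$ meets a member $N$ in a single point $p$, then for large $k$ the line $a_kb_k$ meets $N$ in a single point, which tends to $p$.*

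PROOF. By tilting, $F^I(a;\cdot)-F^I(b;\cdot)$ takes both signs in every ball about the parameter $x^*$ of $G$. The same holds for $a_k,b_k$ when $k$ is large, and a zero gives the member in (a). Limits of points of $[a_k,b_k]$ lie in $[a,b]$, since levels are continuous. Being connected, these arcs eventually stay in any compact neighbourhood of $[a,b]$. This proves (a).

Fix a level with $\lambda(a)<\lambda(b)$. Let $\rho(a,b,r)$ be the point of $[a,b]$ with $\lambda=r$. The preceding argument shows that $\rho$ is continuous.

Suppose $b\in[a,c]$, with $c$ on the line $ab$, and put $\delta=\lambda(c)-\lambda(b)\ge0$. The map
$$c'\mapsto\rho(a,c',\lambda(c')-\delta)$$
is continuous on a small ball about $c$ and sends $c$ to $b$. It is injective, because the image determines both the line $ac'$ and $\lambda(c')$. Its degree at $b$ is therefore $\pm1$, and every sufficiently close map takes all values near $b$.

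For $c=b$, replacing $\delta=0$ by a small positive number proves (b). For $c\ne b$, replacing $a$ by $a_k$ shows that $c$ is a limit of points of the lines $a_kb_k$. The same is true on the other side of $a$ by symmetry, and on $[a,b]$ by continuity of $\rho$. For (c), approximate two points of $ab$ on opposite sides of $p$, and use $\rho$ for the level $\lambda_N$. □

The *plane* of three independent points is the intersection of all members through them. It contains the line through any two of its points.

**7.3 Lemma.** *A plane is determined by any three of its noncollinear points. Hence its intersection with a different plane, or with a member not containing it, lies in a line.*

PROOF. Exchanging one point at a time, it suffices to prove the following. If $d$ lies in the plane of $a,b,c$, and a member $M$ through $a,b,d$ misses $c$, then $d\in ab$.

Say $M>c$, and let $N$ be any member through $a,b$ with $N<c$. The member of $[M,N]$ through $c$ contains $d$. By Lemma 5.1, the whole pencil contains $d$, so $d\in N$. Starting instead from one such $N$, we find that every member through $a,b$ and above $c$ contains $d$. Thus $d\in ab$. □

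**7.4 Lemma.** *Every member $G$ is homeomorphic to an open convex subset of $R^n$ by a map preserving segments.*

PROOF. The lines of $G$ are ordered like $R$, by Lemma 7.2(b). Each is a countable union of arcs, so finitely many cannot cover $G$. Peano's axiom is Lemma 5.6(b).

We verify Desargues' property by the classical lifting argument, keeping the lift close to $G$. Let the nine lines be $\ell_{ijk}$, with $\{3,4,5\}$ the remaining triple. Choose $v\notin G$ near a point of $G$ off these lines. Then $v$ spans a plane $\Pi_{1jk}$ with each $\ell_{1jk}$. Choose $v'\in(p_{12},v)$ near $p_{12}$. Then $v'\notin G$, and $v'$ spans a plane $\Pi_{2jk}$ with $\ell_{2jk}$ for $3\le j<k\le5$.

For $k=3,4,5$ take a member $N_k$ through $v,p_{1k}$ that misses $p_{12}$. By Lemma 7.2(c), if $v'$ is close enough to $p_{12}$, the line $v'p_{2k}$ meets $N_k$ at a point $v_k$ near $p_{1k}$. This point is not in $G$. It lies in $\Pi_{12k}\cap N_k$, which is the line $vp_{1k}$.

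The points $v_j,v_k,p_{jk}$ lie in both $\Pi_{1jk}$ and $\Pi_{2jk}$. These planes differ, since they meet $G$ in different lines. So the three points are collinear. Finally $v_3,v_4,v_5$ are independent, being near $p_{13},p_{14},p_{15}$. Their plane contains $p_{34},p_{35},p_{45}$ and is not contained in $G$. These last three points are therefore collinear.

The linearization theorem now gives a bijection $\psi:G\to C$. The images of the sets $\{\lambda<r\}$ and $\{\lambda>r\}$ are convex and open on every straight line. Hence they are open in every finite-dimensional section of $C$, and $\psi^{-1}$ is continuous on such sections. Invariance of domain gives $\dim C\le n$. If $\dim C<n$, then $G$ would be a countable union of nowhere dense compact sets, contrary to Baire's theorem. So $\dim C=n$, and $\psi$ is a homeomorphism by invariance of domain. □

Use these coordinates on every member. For $p\in G$, a *chart at $(p,G)$* is a topological embedding into $RP^{n+1}$ of a neighbourhood of $p$, whose restriction to each member sufficiently near $G$ is projective.

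**7.5 Lemma.** *There is a chart at $(p,G)$. Any two agree near $p$ up to a projective transformation.*

PROOF. Choose $q,o,v_0\in G$ so that no three of $p,q,o,v_0$ are collinear. Take $v_1\notin G$ near $v_0$, and then $v_2\in(o,v_1)$ near $o$. The triples $v_i,p,q$ and $v_1,v_2,p$ are independent.

For $w$ near $p$, the line $v_iw$ meets $G$ in a single point $\pi_i(w)$, depending continuously on $w$. The pair $\pi_1(w),\pi_2(w)$ determines $w$. The points $o,\pi_1(w),\pi_2(w)$ are collinear, since they lie in $G$ and in the plane of $v_1,v_2,w$.

Take a small product neighbourhood $D$ of $p$, such that all members $G'$ near $G$ run through $D$ over the whole of its base ball. We may assume that these members miss $v_1,v_2$, so that each $\pi_i$ is injective on $G'\cap D$. Consider the lines of $G'$ joining points of $G'\cap D$ to points near $q$. They form an open set covering $G'\cap D$. Each spans a plane with $v_i$, and so is mapped by $\pi_i$ into a line. By Shiffman's theorem, $\pi_i$ is projective on $G'\cap D$.

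Represent points of $G$ by vectors in $R^{n+1}$ with last coordinate $1$. Write
$$\pi_1(w)=z(w),\qquad \pi_2(w)=[z(w)+h(w)o],$$
and put $\Phi(w)=[z(w),h(w)]$. This map is continuous and injective, hence an embedding.

On $G'$, the transformation $\pi_2\pi_1^{-1}$ is given by an invertible matrix $T$ with $Tz\wedge z\wedge o=0$ for all $z$. Since $n\ge2$, $T$ is a nonzero multiple of the identity modulo $o$. After scaling, $Tz=z+\alpha(z)o$ with $\alpha$ linear. Thus $h=\alpha(z)$ on $G'\cap D$, and $\Phi$ is a chart.

Now let $\Phi_1,\Phi_2$ be charts. Take a short segment of $G$ with $p$ in its interior. By Lemma 7.2(a), both charts map all segments with nearby ends to straight segments. The lines spanned by their $\Phi_1$-images form an open set. They cover a small ball about $\Phi_1(p)$, and meet it only within these images. Apply Shiffman's theorem to $\Phi_2\Phi_1^{-1}$. □

**7.6 Theorem.** *Let $\mathscr F\in\boldsymbol U\cap\boldsymbol T$. If $n=1$, then $\mathscr F$ has the Fenchel property. If $n\ge2$, it has the Fenchel property if and only if $\mathscr F$ and $\mathscr F^*$ are projective.*

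PROOF. Since $X^*$ is connected, incomparable points $a,b$ lie on a common member $G$. For the first half of (S), it is enough to join them by an arc on which every level is monotone. The second half is the same assertion for $\mathscr F^*$.

For $n=1$, condition (U) shows that a nonconstant level has no local extremum on $G$. It is therefore monotone, and (S) follows.

*If.* Let $\sigma\subset G$ correspond to the spherical arc from $\Phi(a)$ to $\Phi(b)$. Suppose a member $H$ contains two points of $\sigma$. Then its great sphere contains $\Phi(\sigma)$. Near each of its points, $H$ is the full preimage of that sphere, by invariance of domain. So $H\cap\sigma$ is open and closed in $\sigma$, and $\sigma\subset H$. Every level is thus constant or injective on $\sigma$, and hence monotone.

*Only if.* By Lemma 7.4, applied to $\mathscr F$ and $\mathscr F^*$, both $X$ and $X^*$ are contractible. So is the space of pairs $(p,G)$ with $p\in G$, which is homeomorphic to $X\times R\times X^*$.

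A chart at one pair is a chart at all nearby pairs. By Lemma 7.5, the germs of charts therefore form a covering space, which has a global section. For fixed $p$, the germ chosen is locally constant in $G$, hence independent of $G$. We obtain a local homeomorphism $X\times R\to RP^{n+1}$. Lift it to $\Phi:X\times R\to S^{n+1}$.

On each member, viewed as an open convex subset of $R^n$, the map $\Phi$ is locally projective. By connectedness it equals $y\mapsto A(y,1)/|A(y,1)|$ for a single injective linear map $A$. Thus $\mathscr F$ is projective. The same argument applies to $\mathscr F^*$. □

**7.7 Corollary.** *Let $F=\phi(x^*,\cdot)-\xi^*$ be a family in $\boldsymbol U\cap\boldsymbol T$, $n\ge2$, with the Fenchel property. Then there is a real square matrix $J$ of order $n+2$ such that the map $\Phi(x,\xi)$ constructed above is a positive multiple of $e^{\xi J}\Phi(x,0)$. In particular,*
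$$\big\langle \nu(x^*),\,e^{\phi(x^*,x)J}\,\Phi(x,0)\big\rangle=0,$$
*where $\nu(x^*)$ is normal to the great sphere of the member $(x^*,0)$.*

PROOF. Vertical translation by $t$ permutes the members and preserves segments. It therefore carries charts to charts. By Lemma 7.5 and connectedness, it changes $\Phi$ by a single projective transformation $A_t$. These transformations form a one-parameter group, which is continuous because $A_t$ is determined by the images of a projective frame. Hence $A_t$ is represented by $e^{tJ}$. □

**7.8 Example.** Let $X=X^*$ be the open standard $n$-simplex, $n\ge2$, and fix $m_0,\dots,m_n>0$. Define $\phi(x^*,x)$ by
$$\sum_{i=0}^n x_i^*x_i\,e^{-m_i\phi}=1 .$$
The maps $(x,\xi)\mapsto(x_ie^{-m_i\xi})_i$ and $(x^*,\xi^*)\mapsto(x_i^*e^{-m_i\xi^*})_i$ are homeomorphisms onto the positive orthant. A point lies below the member $\phi(x^*,\cdot)-\xi^*$ exactly when the scalar product of their images exceeds $1$. So the family is in $\boldsymbol U\cap\boldsymbol T$, and both it and its conjugate are projective. It therefore has the Fenchel property. When all $m_i=1$, we have $\phi=\log\langle x^*,x\rangle$.

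If the $m_i$ are not all equal, this family is not equivalent to a family of affine functions on a convex set. Otherwise vertical projection between two members would preserve segments, and so would be projective. In the orthant this projection is $w\mapsto(w_ie^{-m_is(w)})_i$, where $s$ is the bounded difference of the two members. It preserves each face of the simplex, so it would be diagonal in homogeneous coordinates. That forces $s$ to be constant, which is false for crossing members. Thus the hypothesis $\mathscr F\in\boldsymbol B$ cannot be omitted from Theorem 6.3.
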